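\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand\rd{\mathrm{d}}
\newcommand\eps{\varepsilon}
\newcommand\cH{\mathcal{H}}
\newcommand\cX{\mathcal{X}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{The price of under-reporting in a SIR model \\ with delays and small hospital capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A SIR epidemic with known parameters and known input and output delays must be brought to herd immunity without exceeding a hospital capacity $\eps$. The reported fraction of the infected varies arbitrarily in $[1-\delta,1]$. We assume that the strongest intervention makes the epidemic decline, and that the initial prevalence is an unknown fraction of $\eps$ within fixed bounds. With full information, the minimum time is of order $1/\eps$. We prove that, as $\eps\to0$, the least worst-case extra time is of order $\eps^{-1/2}\ln(1/\eps)$, for every $\delta\in(0,1)$ and all fixed delays. The leading constant is found for every $\delta$ if the initial immunity is known, and in the limit $\delta\to0$ otherwise. The controller learns the true prevalence by provoking waves of infection. Any safe controller that keeps the total variation of the log-prevalence bounded loses a fixed fraction of the minimum time in the worst case.
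\end{abstract}

\section{Introduction}

An authority that manages an epidemic has to protect hospitals from a quantity that it cannot see. Case counts arrive late, they miss part of the infected, and the part that they miss changes with time. Trusting the counts leads to overflow. Correcting them by the worst possible factor leaves beds empty and prolongs the intervention.

With full information, the way to manage a SIR epidemic under a capacity constraint is well understood: the prevalence is raised to capacity and held there~\cite{angulo,miclo}. Mondi\'e and Casta\~nos~\cite{mc} combined this law with an observer-based predictor, in order to handle input and output delays and a time-varying reporting fraction. They gave conditions for the local stability of the prediction error and for its ultimate boundedness under small reporting errors. The closed loop was studied by simulation, and it exceeds the capacity by $7.8\,\%$ even with accurate reports. Their work raises a question: how much of the full-information performance can be recovered if the capacity may never be exceeded?

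The guarantees that we know of degrade with the size of the error. Moln\'ar \emph{et al.}~\cite{molnar} prove the invariance of a safe set that is enlarged in proportion to the prediction error. She \emph{et al.}~\cite{she} preserve feasibility by overestimating the epidemic, and bound the additional cost in terms of the error bounds. Unreported cases can be identified when their proportion is constant~\cite{magal}, but this does not cover a proportion that varies freely. We know of no lower bound that applies to all controllers.

Here we determine the loss for small capacities, in the model of~\cite{mc} and under the assumptions of Section~\ref{sec:problem}. The relative loss vanishes, although the reporting error is persistent, adversarial and of any fixed size. The upper and lower bounds have the same order, and the same constant when the initial immunity is known.

The controller is a dual controller in the sense of Feldbaum~\cite{feldbaum}, built on a set-membership estimate~\cite{bertsekas}. It uses instability as a source of information, an idea that also appears in~\cite{yuceel} for the localization of unstable systems. Instability alone is insufficient. A hyperbolic orbit observed with bounded noise can be reconstructed in retrospect~\cite{lalley}, but its present state remains uncertain along the unstable direction~\cite{judd,paulin}. We therefore have to collapse a whole curve of possible states with a single input. Approximate controllability of such ensembles is known for several classes of systems~\cite{agrachev,kazandjian}. What we need is a rate, and our main tool is a single wave that maps one analytic curve onto another with an error smaller than any power of $\eps$, at negligible cost.

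The main theorem is stated in Section~\ref{sec:problem}, and the error dynamics are derived in Section~\ref{sec:error}. Section~\ref{sec:lower} contains the lower bounds. Periodic probing signals are tuned in Section~\ref{sec:tune}, and the wave just mentioned is constructed in Section~\ref{sec:mirror}. These ingredients are assembled into a controller in Section~\ref{sec:loop}. We close with the limitations of the result.

\paragraph{Notation.}
We write $L=\ln(1/\eps)$, and we always take $\eps$ sufficiently small. The letters $c$ and $C$ denote positive constants. These, and the estimates $O(\cdot)$ and $o(\cdot)$ as $\eps\to0$, may depend on the fixed data and on fixed design parameters. They are uniform in the initial state and the reporting fraction. The Euclidean norm is $|\cdot|$ and the maximum norm is $|\cdot|_\infty$. A holomorphic map is called \emph{real} if it takes real values at real points.

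\section{Problem statement} \label{sec:problem}

The model is
\begin{equation} \label{eq:sir}
\begin{aligned}
 \frac{\rd}{\rd t}S(t) &= -\beta(t-h_1)S(t)I(t) \\
 \frac{\rd}{\rd t}I(t) &= (\beta(t-h_1)S(t)-\gamma)I(t) \\
 y(t) &= m(t-h_2)I(t-h_2) \;, \quad t\ge h_2 \;.
\end{aligned}
\end{equation}
The input satisfies $0<\beta_{\min}\le\beta\le\beta_{\max}$, with $\beta=\beta_{\max}$ before time $0$. The rate $\gamma>0$ and the delays $h_1,h_2\ge0$ are known, and $h=h_1+h_2>0$. The reporting fraction $m$ is an unknown measurable function with values in $[1-\delta,1]$, where $0<\delta<1$. We set
\begin{displaymath}
 b(t)=\beta(t-h_1) \;, \quad d=-\ln(1-\delta) \;, \quad R_0=\beta_{\max}/\gamma \;, \quad R_c=\beta_{\min}/\gamma \;.
\end{displaymath}
The initial state is only known to lie in
\begin{displaymath}
 \cX=\{(S,I) \mid N_-\le S+I\le N_+ \,,\ i_-\eps\le I\le i_+\eps\} \;.
\end{displaymath}
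The bounds do not depend on $\eps$ and satisfy
\begin{equation} \label{eq:assumptions}
 \frac1{R_0}<N_-\le N_+\le1 \;, \quad R_cN_+<1 \;, \quad 0<i_-<i_+<e^{-\beta_{\max}h_1} \;.
\end{equation}
Thus an intervention is necessary, the strongest one makes $I$ decrease, and the capacity is not reached before the first decision takes effect. The initial immunity $1-S(0)-I(0)$ is known if $N_-=N_+$. A new pathogen corresponds to $N_-=N_+=1$.

A \emph{controller} is any deterministic causal rule that produces a measurable input $\beta$ from $y$. Equivalently, it determines $b(t)$ for $t\ge h_1$ from the \emph{reports} $mI$ on $[0,t-h]$. Since $h>0$, the closed loop has a unique solution. The controller is \emph{safe} if $I(t)\le\eps$ for all $t\ge0$, all initial states in $\cX$ and all $m$.

Let $T$ be the first time at which $S=1/R_0$. Let $T^\star$ be the infimum of $T$, from the same initial state, over all inputs that keep $I\le\eps$. The price of delayed and incomplete reports is the minimax regret
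\begin{displaymath}
 \Reg(\eps)=\inf_{\text{safe controllers}}\ \sup_{(S(0),I(0))\in\cX,\ m}\ (T-T^\star) \;.
\end{displaymath}

\begin{theorem} \label{thm:main}
 Assume~\eqref{eq:assumptions}, fix $\delta\in(0,1)$ and the delays, and let
 \begin{displaymath}
  G(\eps)=\frac1\gamma\sqrt{\frac{N_+}{\eps}}\,\ln\frac1\eps \;.
 \end{displaymath}
 \begin{enumerate}
  \item[(i)] If $N_-=N_+$, then $\Reg(\eps)/G(\eps)\to1$ as $\eps\to0$.
  \item[(ii)] If $N_-<N_+$, then
  \begin{displaymath}
   3\le\liminf_{\eps\to0}\frac{\Reg(\eps)}{G(\eps)}\le\limsup_{\eps\to0}\frac{\Reg(\eps)}{G(\eps)}\le K(\delta) \;,
  \end{displaymath}
  where $K(\delta)$ is finite, depends only on $\delta$, and tends to $3$ as $\delta\to0$.
 \end{enumerate}
\end{theorem}

The regret can be read off from the unused capacity
\begin{displaymath}
 D=\int_0^T\left(1-\frac{I(t)}{\eps}\right)\rd t \;.
\end{displaymath}

\begin{lemma} \label{lem:deficit}
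 We have $T^\star=(S(0)+I(0)-1/R_0)/(\gamma\eps)+O(1)$. Every solution with $I\le\eps$ and $T<\infty$ satisfies $T-T^\star=D+O(1)$.
\end{lemma}

\begin{proof}
 Integrating $\rd(S+I)/\rd t=-\gamma I$ gives
 \begin{displaymath}
  T=\frac{S(0)+I(0)-1/R_0}{\gamma\eps}-\frac{I(T)}{\gamma\eps}+D \;.
 \end{displaymath}
 The constraint implies $D\ge0$ and $I(T)/\eps\le1$. By~\eqref{eq:assumptions} it is admissible to use $b=\beta_{\max}$ until $I=\eps$, and then $b=\gamma/S$ until time $T$. This input has $D=O(1)$.
\end{proof}

\section{Error dynamics} \label{sec:error}

As in~\cite{mc}, we take the logarithm of $I$ and rescale time by the input. We also take the logarithm of $S$ and normalize by the capacity. Given a reference value $S_*$, let
\begin{displaymath}
 \nu=\sqrt{\frac{\eps}{S_*}} \;, \quad q=\ln\frac I\eps \;, \quad p=\frac1\nu\ln\frac S{S_*} \;, \quad \rd\tau=\nu S_*b\,\rd t \;.
\end{displaymath}
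The \emph{slow time} $\tau$ is the same for all solutions driven by the same input. With a prime for $\rd/\rd\tau$, the model becomes
\begin{equation} \label{eq:slow}
 q'=v(p)+u \;, \quad p'=-e^q \;,
\end{equation}
where
\begin{displaymath}
 v(p)=\frac{e^{\nu p}-1}{\nu} \;, \quad u=\frac1\nu\left(1-\frac{\gamma}{bS_*}\right) \;.
\end{displaymath}
The constraint is $q\le0$. The vector field~\eqref{eq:slow} is divergence-free, so the flow preserves area for every input. The two clocks are related by
\begin{equation} \label{eq:clocks}
 \gamma\,\rd t=\nu^{-1}(1-\nu u)\,\rd\tau=\nu^{-1}e^{\nu p}\,\rd\tau-\rd q \;.
\end{equation}
We call $\int(1-e^q)\rd\tau$ the \emph{deficit} of a solution on an interval.

Let $(\bar q,\bar p)$ be a \emph{nominal} solution. The deviation $x=(q-\bar q,p-\bar p)$ of any other solution with the same input obeys
\begin{equation} \label{eq:error}
 x_1'=\kappa\,v(x_2) \;, \quad x_2'=-e^{\bar q}(e^{x_1}-1) \;, \quad \kappa=e^{\nu\bar p} \;.
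\end{equation}
Note that $\kappa$ is decreasing. Put $\chi(s)=e^s-1-s$. For a weight $w(\tau)>0$, the energy $H_w=\kappa\nu^{-2}\chi(\nu x_2)+w\chi(x_1)$ satisfies
\begin{equation} \label{eq:energy}
 H_w'=\kappa\,v(x_2)(e^{x_1}-1)(w-e^{\bar q})+\kappa'\nu^{-2}\chi(\nu x_2)+w'\chi(x_1) \;.
\end{equation}

These equations explain the theorem. At capacity, small deviations rotate without decaying, and the reporting error can hide them. A hidden deviation of amplitude $\alpha$ forces a safety margin that costs a time of order $\alpha/\eps$, so $\alpha$ should be reduced to about $\sqrt\eps$. Changing an amplitude by a factor $e$ requires a deficit of $2$, and a unit of deficit costs a time $1/(\gamma\nu)$. If the immunity is known, the possible states form a curve, which has to be contracted by a factor $\sqrt\eps$. Otherwise they first have to be stretched by a factor $1/\eps$, so that the reports can reduce their area to $\eps$. This triples the cost.

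\section{On the effect of measurement errors} \label{sec:lower}

Fix a safe controller, a small $\sigma>0$, and $\rho>0$ with
\begin{displaymath}
 4\rho\le\min\{\sigma,\ d/2,\ \tfrac12\ln(i_+/i_-)\} \;.
\end{displaymath}
Constants that multiply $\sigma$ in this section are absolute, and no constant depends on the controller. As the nominal solution we take the closed-loop solution with
\begin{displaymath}
 m\equiv e^{-d/2} \;, \quad \bar I(0)=\eps\sqrt{i_-i_+} \;, \quad \bar S(0)+\bar I(0)=\bar N \;.
\end{displaymath}
Here $\bar N=N_+$ if $N_-=N_+$, and $\bar N=N_+-\eps^{1/4}$ otherwise. In the second case, $\cX$ contains the disc $|x(0)|\le4\rho$. We may assume that $T<\infty$. Set
\begin{displaymath}
 S_*=\bar S(0) \;, \quad \Sigma=\sigma/\nu \;, \quad J(\tau)=\int_0^\tau(1-e^{\bar q}) \;.
\end{displaymath}
On $[0,\Sigma]$ we have $\bar p'\ge-1$, hence $e^{-\sigma}\le\kappa\le1$. For small $\sigma$, this interval therefore ends before herd immunity. Multiplying~\eqref{eq:clocks} by $1-e^{\bar q}$ and integrating, we obtain
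\begin{equation} \label{eq:DJ}
 \gamma D\ge e^{-\sigma}\nu^{-1}J(\Sigma)-C \;,
\end{equation}
because $\bar q-e^{\bar q}$ is negative and is bounded at $\tau=0$.

All solutions below are driven by the nominal input. We call a solution \emph{hidden} on $[0,\tau]$ if it starts in $\cX$ and $|x|\le4\rho$ on that interval. With the admissible fraction $m=e^{-d/2-x_1}$, it produces the nominal reports. It is thus a closed-loop solution on $[0,\tau]$, and safety implies that $q\le0$ there.

\begin{lemma} \label{lem:rate}
 Let $\Lambda=(\frac12+C\sigma)J$, with a suitable absolute constant $C$. Consider a solution hidden on $[0,\tau_1]$, $\tau_1\le\Sigma$, and let $\tilde x$ be the deviation of another solution from it. If $|\tilde x|\le4\rho$ between two times $\tau_a,\tau_b\in[0,\tau_1]$, then
 \begin{displaymath}
  |\tilde x(\tau_b)|\le Ce^{|\Lambda(\tau_b)-\Lambda(\tau_a)|}\,|\tilde x(\tau_a)| \;.
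 \end{displaymath}
\end{lemma}

\begin{proof}
 Use~\eqref{eq:energy} with $w=1$, taking the hidden solution $(q,p)$ as the nominal one. Then $H_1=(1+O(\sigma))|\tilde x|^2/2$ and, since $q\le0$,
 \begin{displaymath}
  |H_1'|\le\big((1+O(\sigma))(1-e^q)+\nu\big)H_1 \;.
 \end{displaymath}
 The term $\nu$ integrates to at most $\sigma$. Since $e^q-e^{\bar q}=-x_2'$, the deficit of the hidden solution on any subinterval differs from the increment of $J$ by at most $8\rho$.
\end{proof}

\begin{lemma} \label{lem:window}
 Let $\alpha=8\pi J(\Sigma)/\Sigma$ and suppose that $\alpha\le\sigma$. There is $\tau_*\le\Sigma$ such that every solution that starts in $\cX$ and has $|x|\le3\rho$ on $[0,\tau_*]$ satisfies $|x(\tau_*)|\le\alpha$.
\end{lemma}

\begin{proof}
 Choose a window $[\tau_*,\tau_*+2\pi]\subset[0,\Sigma]$ on which $J$ increases by at most $\alpha/2$. On this window, and while $|x|\le4\rho$, equation~\eqref{eq:error} can be written as a linear system whose matrix is within $O(\sigma)$, in $L^1$, of that of $x_1'=x_2$, $x_2'=-x_1$. For small $\sigma$, the solution thus stays within $|x(\tau_*)|/10$ of a uniform rotation of $x(\tau_*)$. In particular, it remains hidden, and the integral of $\max\{x_1,0\}$ over the window is at least $|x(\tau_*)|$. Both $\bar q$ and $\bar q+x_1$ are nonpositive, so $1-e^{\bar q}\ge\frac12\max\{x_1,0\}$. Integration gives $\alpha/2\ge|x(\tau_*)|/2$.
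\end{proof}

We will use the following construction. Given $\tau_1\le\tau_*$, move the initial state away from the nominal one along the line $S+I=\bar N$, until $\max_{[0,\tau_1]}|x|$ first equals $\rho$. This gives a connected family of solutions hidden on $[0,\tau_1]$, which we call the \emph{arc} for $\tau_1$. At some time $\tau_0\le\tau_1$, the arc joins $x=0$ to the circle $|x|=\rho$.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
 We show that $J(\Sigma)\ge(k-O(\sigma))L$, with $k=1$ in case (i) and $k=3$ in case (ii). The bounds then follow from~\eqref{eq:DJ} and Lemma~\ref{lem:deficit} by letting $\eps\to0$ and then $\sigma\to0$.

 We may assume that $J(\Sigma)\le4L$, so that $\alpha\le C\nu L$. By Lemmas~\ref{lem:rate} and~\ref{lem:window}, every solution that starts in $\cX$ and has $|x|\le3\rho$ on $[0,\tau_*]$ satisfies
 \begin{equation} \label{eq:backward}
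  |x(\tau)|\le C_1\nu L\,e^{\Lambda(\tau_*)-\Lambda(\tau)} \;, \quad 0\le\tau\le\tau_* \;.
 \end{equation}
 Applied to the end of the arc for $\tau_*$, this gives $\rho\le C_1\nu Le^{\Lambda(\tau_*)}$. Hence $\Lambda(\tau_*)\ge L/2-O(\ln L)$, which settles case (i).

 In case (ii), the last inequality allows us to choose $\tau_1\in[0,\tau_*]$ with
 \begin{equation} \label{eq:tau1}
  C_1\nu L\,e^{\Lambda(\tau_*)-\Lambda(\tau_1)}=\rho \;.
 \end{equation}
 Take the arc for $\tau_1$. Let $U$ be the family of solutions that, at time $\tau_0$, are within $r=ce^{-\Lambda(\tau_1)}$ of this arc. For small $c$, Lemma~\ref{lem:rate}, used forward and backward from $\tau_0$, shows that they satisfy $|x|\le2\rho$ on $[0,\tau_1]$. In particular, they start in $\cX$. The family $U$ is connected, contains the nominal solution, and has area at least $\rho r$.

 The solutions in $U$ with $|x|\le3\rho$ on $[0,\tau_*]$ form a nonempty closed subset of $U$. By~\eqref{eq:backward} and~\eqref{eq:tau1}, they have $|x|\le2\rho$ on all of $[0,\tau_*]$, so the subset is also open. It is therefore all of $U$. By Lemma~\ref{lem:window}, $U$ lies in a disc of radius $C\nu L$ at time $\tau_*$. Area is preserved, so $e^{-\Lambda(\tau_1)}\le C\nu^2L^2$. Together with~\eqref{eq:tau1}, this gives $\Lambda(\tau_*)\ge3L/2-O(\ln L)$.
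\end{proof}

The same tools show that regulating the prevalence to a plateau cannot be asymptotically optimal.

\begin{prop} \label{prop:waves}
 Assume~\eqref{eq:assumptions}. For all small $\eps$ and every safe controller, there are an initial state in $\cX$ and a constant reporting fraction for which
 \begin{displaymath}
  T-T^\star\ge\frac{c\,e^{-V}}{\eps}-C \;,
 \end{displaymath}
 where $V$ is the total variation of $\ln I$ on $[0,T]$.
\end{prop}

\begin{proof}
 Fix $\sigma$ and use the nominal solution above. By~\eqref{eq:DJ} and Lemma~\ref{lem:deficit}, it suffices to prove that $\alpha\ge ce^{-V}$, so we may assume that $\alpha\le\sigma$. Consider the end of the arc for $\tau_*$, and take $w=e^{\bar q}$ in~\eqref{eq:energy}. Then $\ln H_w$ varies by at most $V+\sigma$, and $ce^{-V}|x|^2\le H_w\le C|x|^2$. Since $|x(\tau_0)|=\rho$, we get $|x(\tau_*)|\ge ce^{-V}$. Lemma~\ref{lem:window} completes the proof.
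\end{proof}

\section{Tuning the probing signals} \label{sec:tune}

A \emph{pattern} is a smooth positive periodic function $a$, whose period we denote by $\Theta$. Let $\Phi_a$ be the time-$\Theta$ map of
\begin{equation} \label{eq:limit}
 x_1'=x_2 \;, \quad x_2'=-a(\tau)(e^{x_1}-1) \;.
\end{equation}
This is the limit of~\eqref{eq:error} when the nominal prevalence is $\eps a(\tau)$. Our first pattern is an instance of parametric resonance~\cite[\S25]{arnold}. It nearly attains the rate in Lemma~\ref{lem:rate}.

\begin{lemma} \label{lem:resonance}
 For every $\sigma>0$ there is a pattern $a<1$ such that $D\Phi_a(0)$ has eigenvalues $-\lambda_0^{\pm1}$ with $\lambda_0>1$, no eigenvector is parallel to a coordinate axis, and $\int_0^\Theta(1-a)\le(2+\sigma)\ln\lambda_0$.
\end{lemma}

\begin{proof}
 Take $a=0$ for a time $\theta$, and then $a=1$ for a time $\pi-\arctan(\theta/2)$. The linearization of~\eqref{eq:limit} is a shear followed by a rotation, with product
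 \begin{displaymath}
  -\frac1{\sqrt{4+\theta^2}}\begin{pmatrix}2&\theta\\\theta&2+\theta^2\end{pmatrix} \;.
 \end{displaymath}
 Here $\ln\lambda_0=\operatorname{arsinh}(\theta/2)$, while the deficit is $\theta$. Fix a small $\theta$, and approximate $a$ in $L^1$ by a pattern with values in $(0,1)$.
\end{proof}

Linear coordinates $(\xi,\eta)$ are \emph{adapted} if
\begin{displaymath}
 x_1=\xi+k_1\eta \;, \quad x_2=k_0(\xi+k_2\eta) \;, \quad k_0\ne0 \;, \quad |k_1|,|k_2|\le\tfrac12 \;.
\end{displaymath}
The eigenvectors in Lemma~\ref{lem:resonance} can be scaled to give adapted coordinates, with either one along the $\xi$-axis. For $\lambda>1$, let $\cH_\lambda$ be the convex set of complex $2\times2$ matrices with
\begin{displaymath}
 -\re A_{11}\ge\lambda+|A_{12}|+|A_{21}| \;, \quad |A_{12}|+|A_{22}|\le1/\lambda \;.
\end{displaymath}
Given adapted coordinates, let $\eta_d$ be the $\eta$-coordinate of $x=(2d,0)$. Put $B_0=|\eta_d|+d$ and $B=4d+2B_0$. A pattern is a \emph{probe} with rate $\lambda$ if the following hold on the real box $|\xi|,|\eta|\le B$:
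\begin{itemize}
 \item solutions of~\eqref{eq:limit} that start in the box satisfy $ae^{x_1}<1$ on $[0,\Theta]$;
 \item the Jacobian of $\Phi_a$ in the coordinates $(\xi,\eta)$ is in the interior of $\cH_\lambda$.
\end{itemize}

\begin{lemma} \label{lem:probe}
 For every $d>0$ there is a probe with rate $2$. For every $\sigma\in(0,1)$, the pattern of Lemma~\ref{lem:resonance} is a probe with rate $\lambda_0^{1-\sigma}$ if $d$ is small enough.
\end{lemma}

\begin{proof}
 The second claim follows by continuity, because $B=O(d)$ in the eigenvector coordinates. For the first we use a strong kick, as in the anti-integrable limit~\cite{aubry}. Take $x_1=\xi$ and $x_2=\xi-\eta/4$, so that $B=22d$. Let $k=10e^B$. Consider patterns of period $1$ with $\int_0^\theta a=k$ and $\int_\theta^1a\le\theta$. As $\theta\to0$, $\Phi_a$ converges uniformly on a complex neighborhood of the box to
 \begin{displaymath}
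  (\xi,\eta)\mapsto\big(2\xi-\eta/4-k(e^\xi-1),\ 4\xi\big) \;.
 \end{displaymath}
 On the box, the Jacobian of this map has $A_{11}\le-8$, $A_{12}=-1/4$, $A_{21}=4$ and $A_{22}=0$. It is thus in the interior of $\cH_2$. Fix a small $\theta$. Replacing $a(\tau)$ by $\Theta^{-2}a(\tau/\Theta)$ and $k_0=1$ by $k_0=1/\Theta$ changes neither $B$ nor the map in $(\xi,\eta)$. For large $\Theta$, it ensures that $ae^{x_1}<1$.
\end{proof}

We also need a finite-time version of the Hadamard--Perron theorem~\cite[\S6.2]{katok}. We write $\zeta_k=(\xi_k,\eta_k)$.

\begin{lemma} \label{lem:graph}
 (a) If $\zeta_{k+1}=A_k\zeta_k$ with $A_k\in\cH_\lambda$ for $0\le k<n$, then
 \begin{displaymath}
  |\eta_k|\le|\xi_k|+\lambda^{-k}|\eta_0| \;, \quad |\zeta_k|\le C\big(\lambda^{-k}|\zeta_0|+|\zeta_n|\big) \;,
 \end{displaymath}
 where $C$ depends only on $\lambda$.

 (b) Let $F_0,\dots,F_{n-1}$ be real holomorphic maps on the bidisc $|\zeta|_\infty\le r$, with $F_k(0)=0$ and $DF_k\in\cH_\lambda$. There is a real holomorphic $f$ on $|\xi|\le r$, with $f(0)=0$ and $|f'|\le1$, that has the following two properties. Every point $(\xi_n,f(\xi_n))$ is the end of an orbit $\zeta_{k+1}=F_k(\zeta_k)$ with $|\zeta_k|_\infty\le\lambda^{k-n}|\xi_n|$. Every orbit that stays in $|\zeta|_\infty\le r/3$ satisfies $|\eta_n-f(\xi_n)|\le r\lambda^{-n}$.
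\end{lemma}

\begin{proof}
 (a) Let $\Delta_k=|\eta_k|-|\xi_k|$. The definition of $\cH_\lambda$ gives $\Delta_{k+1}\le|\eta_k|/\lambda-\lambda|\xi_k|$. Hence
 \begin{displaymath}
  \Delta_{k+1}\le\Delta_k/\lambda-(\lambda-1/\lambda)|\xi_k| \quad\text{and}\quad \Delta_{k+1}\le\lambda\Delta_k \;.
 \end{displaymath}
 It follows that $-|\Delta_n|\le\Delta_k\le\lambda^{-k}|\eta_0|$. Substituting this in the first inequality bounds $|\xi_k|$, and then $|\eta_k|$.

 (b) Start from $f_0=0$, and suppose that $f_k$ has been constructed. Let $\Xi(\xi)$ be the first component of $F_k(\xi,f_k(\xi))$. Then $-\re\Xi'\ge\lambda+|A_{21}|$, where $A=DF_k$. So $\Xi$ expands distances by at least $\lambda$, and its image contains the disc $|\xi|\le r$. Over this disc, the image of the graph of $f_k$ is a graph $f_{k+1}$, of slope at most $(|A_{21}|+|A_{22}|)/(\lambda+|A_{21}|)\le1$. Take $f=f_n$, which has the first property.

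 For the second, compare the images of $\zeta_k$ and $(\xi_k,f_k(\xi_k))$. The latter image has first coordinate at most $r$ in modulus, so it lies on the graph of $f_{k+1}$. With $A$ the mean Jacobian between the two points, the vertical distance to the graph is therefore multiplied by at most $|A_{22}|+|A_{12}|\le1/\lambda$.
\end{proof}

\section{Refocusing the predictions} \label{sec:mirror}

Probing will concentrate the possible states near an unstable curve. To contract them, we have to place them near a stable curve, with an error smaller than $\eps$. The curves are bent, and the piece to be moved has a size $d$ that does not tend to zero, so linearization is not accurate enough.

We use one epidemic wave, close to the $\sech^2$ wave of Kermack and McKendrick~\cite{km}. In~\eqref{eq:slow}, the term $e^q$ acts as a soft wall that reflects the solutions, and the input moves the wall. We move it so that it acts as a focusing mirror, and then correct the aberrations to high order. The scales are
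\begin{displaymath}
 M=\frac{L}{(\ln L)^{1/4}} \;, \quad R=\frac{L}{(\ln L)^{1/2}} \;, \quad n=\left\lceil\frac{L}{(\ln L)^{3/4}}\right\rceil \;.
\end{displaymath}
Note that $M=o(L)$, $R=o(M)$, $n=o(R)$ and $L=o(n\ln R)$.

Let $p_0=O(L)$ be real. With $P=p-p_0$ and $u=W'-v(p_0)$, equation~\eqref{eq:slow} reads
\begin{equation} \label{eq:wall}
 q'=e^{\nu p_0}v(P)+W'(\tau) \;, \quad P'=-e^q \;.
\end{equation}
On bounded complex sets, $e^{\nu p_0}v(P)=P+O(\nu L)$.

\begin{prop} \label{prop:mirror}
 Fix $c_0,C_0>0$. Let $\varphi_\pm$ be real holomorphic functions, bounded by $C_0$ on the discs $|P\pm1|\le c_0$, and consider the curves
 \begin{displaymath}
  \Gamma_-: \ q=-2M+MP+\varphi_-(P) \;, \qquad \Gamma_+: \ q=-2M-MP+\varphi_+(P) \;.
 \end{displaymath}
 For small $\eps$ there is a real Lipschitz function $W$ on $[-M,M]$, with $W'=o(1)$, that has the following property. Every real solution of~\eqref{eq:wall} that starts on $\Gamma_-$ at $\tau=-M$ with $|P-1|\le C_0/M$ satisfies $e^q\le\frac12+o(1)$ throughout. At $\tau=M$, it is within $\eps^{10}$ of a real point of $\Gamma_+$ with $P=-1+o(1)$. The estimates are uniform in $\varphi_\pm$.
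\end{prop}

\begin{proof}
 \emph{Step 1: the trial mirrors.}
 Put
 \begin{displaymath}
  Y(\tau)=\sqrt{4M^2-\tau^2} \;, \quad \mu=R^{-2/3} \;, \quad \ell=10\ln R \;, \quad \omega=2n/R=o(1) \;.
 \end{displaymath}
 Let $\|\cdot\|$ be the maximum modulus on $|z|\le R$. Let $\mathcal G$ be the compact convex set of real polynomials $g$ of degree at most $2n$ with $\|g\|\le\mu$. For $g\in\mathcal G$, define
 \begin{displaymath}
  W(\tau)=2M-Y(\tau)+\int_0^\tau g \;, \quad \tau\in\mathbb C \;, \quad |\tau|\le R+\ell \;.
 \end{displaymath}
 On the real intervals $R+\ell\le|\tau|\le M$, continue $W$ linearly to $W(\pm M)=0$. Bernstein's inequality $\|g'\|\le\omega\|g\|$ and the maximum principle, applied outside the disc, give
 \begin{displaymath}
  |g(z+s)|\le\mu e^{\omega|s|} \;, \quad |g'(z+s)|\le\omega\mu e^{\omega|s|} \;, \quad |z|\le R \;.
 \end{displaymath}
 In particular, $|g|\le R^{-3/5}$ on $|\tau|\le R+\ell$, and $W'=o(1)$ everywhere. With $\vartheta=1/M+\omega\mu=o(\mu)$, we have $|W''(z+s)|\le C\vartheta e^{\omega|s|}$ for $|s|\le\ell$.

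 \emph{Step 2: one reflection, in complex time.}
 Let $k_*(z)=2M/Y(z)=1+o(1)$. For complex $z$ and $k$ with $|z|\le R$ and $|k-k_*(z)|\le2\mu$, consider the solution with
 \begin{displaymath}
  q(z)=\ln(k^2/2) \;, \quad P(z)=-W'(z) \;.
 \end{displaymath}
 We continue it along the two polygonal paths $z\to z\pm\ell\to\pm(R+\ell)\to\pm M$. We claim that this is possible and that the final values satisfy
 \begin{equation} \label{eq:scatter}
 \begin{aligned}
  P_\pm&=-W'(z)\mp k+o(\mu) \;, \\
  q_\pm&=-W(z)+(\pm M-z)P_\pm+O(1) \;,
 \end{aligned}
 \end{equation}
 uniformly in $g$, $z$ and $k$. We treat the upper sign, the other being symmetric.

 On the first leg, write $\tau=z+s$ and $r=P+W'$. Then $q'=r+O(\nu L)$ and $r'=-e^q+W''$. We compare with the solution of $q_0'=r_0$, $r_0'=-e^{q_0}$ that has the same initial data,
 \begin{displaymath}
  e^{q_0}=\tfrac12k^2\sech^2(ks/2) \;, \quad r_0=-k\tanh(ks/2) \;.
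 \end{displaymath}
 It satisfies $|e^{q_0}|\le Ce^{-0.9s}$. Let $Q(s)=\vartheta+\max_{[0,s]}|r-r_0|$. While $|q-q_0|$ and $|r-r_0|$ are at most $1$, we have $|q-q_0|\le sQ(s)$, and so
 \begin{displaymath}
  Q(s)\le C\vartheta(1+s)e^{\omega s}+C\int_0^se^{-0.9s_1}s_1Q(s_1)\,\rd s_1 \;.
 \end{displaymath}
 Gronwall's lemma gives $|q-q_0|+|r-r_0|\le C\vartheta(1+s)^2e^{\omega s}$. This is $o(1)$ for $s\le\ell$, so the bound holds on the whole leg. Consequently $\int_0^\ell|e^q-e^{q_0}|=O(\vartheta)$, and
 \begin{displaymath}
  P(z+\ell)=-W'(z)-k+o(\mu) \;, \quad |e^{q(z+\ell)}|\le CR^{-9} \;.
 \end{displaymath}

 On the second leg, $\tau=z+\ell+\theta(R-z)$ with $0\le\theta\le1$. This leg stays in the disc $|\tau|\le R+\ell$. While $|e^q|\le R^{-8}$, $P$ changes by $O(R^{-7})$, and
 \begin{displaymath}
  q'=-k_*(z)-\frac{z}{Y(z)}+\frac{\tau}{Y(\tau)}+O(R^{-3/5}) \;.
 \end{displaymath}
 The three functions displayed are real, with derivatives $O(1/M)$. Let $j=|\im z|\ge|\im\tau|$. Then $\re q'\le-1/2$ and $|\im q'|\le C(j/M+R^{-3/5})$. Since $R-\re z\ge j^2/(2R)$ and $R=o(M)$,
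 \begin{displaymath}
  \frac{\rd}{\rd\theta}\re q=\re\big((R-z)q'\big)\le-\frac{j^2}{4R}+C\frac{j^2}{M}+CjR^{-3/5}\le CR^{-1/5} \;.
 \end{displaymath}
 Hence $|e^q|\le CR^{-9}$ on the whole leg.

 The third leg is real and $\re q'\le-1/2$ on it, so $P$ changes by $O(R^{-9})$. This proves the first line of~\eqref{eq:scatter}. For the second, integrate $(q-W)'=P+O(\nu L)$ along the path. We have $|P-P_+|\le Ce^{-0.9s}+CR^{-8}$ on the first leg, and $|P-P_+|\le CR^{-8}$ on the others. The integral of $P-P_+$ is therefore $O(1)$, as required.

 The values $P_\pm$ and $q_\pm$ are holomorphic in $(z,k)$, because a small deformation of a path does not change the continuation. They are continuous in $g$, and real for real $(z,k)$.

 \emph{Step 3: the mismatch.}
 The solution joins $\Gamma_-$ to $\Gamma_+$ if both of the quantities
 \begin{displaymath}
  E_\pm=\frac{q_\pm+2M\pm MP_\pm-\varphi_\pm(P_\pm)}{2M\mp z}
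 \end{displaymath}
 vanish. We have $2M-W(z)=Y(z)+o(M\mu)$ and $1=o(M\mu)$. Thus~\eqref{eq:scatter} gives $E_\pm=Y/(2M\mp z)\pm P_\pm+o(\mu)$. Using $Y^2=(2M-z)(2M+z)$ and $W'=z/Y+g$, we obtain
 \begin{displaymath}
  E_\pm=k_*(z)-k\mp g(z)+o(\mu) \;.
 \end{displaymath}
 By Rouch\'e's theorem, $E_-=0$ has exactly one root $k(z)$ in $|k-k_*(z)|<2\mu$, and $k(z)=k_*(z)+g(z)+o(\mu)$. This root is real holomorphic in $z$ and continuous in $g$. Let $E_g(z)$ be the value of $E_+$ at the root. Then
 \begin{equation} \label{eq:mismatch}
  \|E_g+2g\|=o(\mu) \;, \quad P_-(z)=\frac{2M-z}{Y(z)}+o(\mu) \;.
 \end{equation}

 \emph{Step 4: correcting the aberrations.}
 Let $\mathcal F_j$ be the Fej\'er mean, which multiplies the $i$-th Taylor coefficient by $\max\{1-i/j,0\}$. It has norm $1$ for $\|\cdot\|$~\cite[Ch.~III]{zygmund}. The de la Vall\'ee Poussin mean $\Pi=2\mathcal F_{2n}-\mathcal F_n$ thus has norm at most $3$. It produces polynomials of degree at most $2n$ and preserves the coefficients of order at most $n$.

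 By~\eqref{eq:mismatch}, the continuous map $g\mapsto\Pi(g+E_g/2)$ sends $\mathcal G$ into itself. Brouwer's theorem provides a fixed point $g$. For this $g$, the Taylor coefficients of $E_g$ vanish up to order $n$. Since $\|E_g\|\le1$, the Schwarz lemma gives
 \begin{displaymath}
  |(2M-z)E_g(z)|\le3MR^{-n/2}\le\eps^{10} \;, \quad |z|\le\sqrt R \;.
 \end{displaymath}
 Finally, $\sqrt R/M$ is much larger than both $\mu$ and $1/M$. By~\eqref{eq:mismatch} and the intermediate value theorem, every real $P$ with $|P-1|\le C_0/M$ equals $P_-(z)$ for some $z\in[-\sqrt R,\sqrt R]$. For real $z$ the paths are real, and Step~2 gives $e^q\le\frac12+o(1)$ and $P_+=-1+o(1)$.
\end{proof}

\section{Set-valued predictor and closed loop} \label{sec:loop}

\subsection{The predictor}

At time $t$, consider the solutions that start in $\cX$, are driven by the input applied so far, and agree with the reports on $[0,t-h]$ for some admissible $m$. We call them the \emph{members} at time $t$. The true solution is always a member, and a member at time $t$ was a member at all earlier times. The members are known when $b(t)$ is chosen, so their present states form a prediction that accounts for both delays.

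Two members differ in $\ln I$ by at most $d$ at time $t-h$. If their values of $S$ differ by $o(1)$ on $[t-h,t]$, then at time $t$
\begin{equation} \label{eq:width}
 |q-\tilde q|\le2d \;.
\end{equation}
This is the only way in which the delays enter after the first stage below.

The controller simulates a nominal solution, which it may replace from time to time. It makes $\bar q$ follow a prescribed profile by setting $u=\bar q'-v(\bar p)$. Stages 2 to 5 last a slow time $O(L)$, during which $p=O(L)$ for all members and $u=O(\nu^{-1/2})$. Hence $b=\gamma/S_*+o(1)$, which is admissible by~\eqref{eq:assumptions}. Also $\kappa=1+O(\nu L)$, and~\eqref{eq:width} applies. We use three maneuvers, whose effects follow directly from~\eqref{eq:error}.
\begin{itemize}
 \item A \emph{jump} moves $\bar q$ at speed $\nu^{-1/2}$ to a new level, at a distance $O(L)$. It changes $x$ by $O(\nu^{1/2}L)$ for all complex solutions with $x_2$ bounded and $\re q$ bounded above.
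 \item A \emph{period} of a pattern $a$ is a jump to $\ln a(0)$, followed by $\bar q=\ln a$ for a time $\Theta$. It acts as $\Phi_a+O(\nu^{1/3})$ on a fixed complex neighborhood of any given bounded real set. By Cauchy's estimates, the Jacobians converge as well.
 \item A \emph{flight} is a jump to the level $-L$, which is then held for a time $M$. For initial deviations in a bounded complex set, $|e^q|\le e^{-L+CM}\le\sqrt\eps$ during the hold. The flight therefore acts as
 \begin{equation} \label{eq:flight}
  x\mapsto(x_1+Mx_2,\ x_2)+O(\nu^{1/3}) \;.
 \end{equation}
\end{itemize}

\subsection{The controller}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
 Fix $\sigma\in(0,1/4)$. We describe the controller in six stages and check that all members satisfy $q<0$ in each of them.

 \emph{Stage 1: a coarse estimate.}
 In case (i), this stage is just the interval $[0,h_1]$, and we set $S_*=N_+$.

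 In case (ii), fix a probe with rate $\lambda$. Apply $b=\beta_{\min}$ on $[h_1,\lceil h\rceil)$. For each integer $k\ge h$, apply $\beta_{\min}$ on $[k,k+1)$ if the report for time $k-h$ is at least $\eps^2$, and $\beta_{\max}$ otherwise. Stop at $t_0=K_0/\sqrt\eps$, where $K_0$ is a constant. By~\eqref{eq:assumptions}, $\ln I$ decreases at a rate bounded away from zero under $\beta_{\min}$. It increases under $\beta_{\max}$ as long as $S>1/R_0$. Hence all members satisfy $I<\eps$ and
 \begin{displaymath}
  c\eps^2\le I(t)\le C\eps e^{-ct}+C\eps^2 \;, \quad S(t)=S(0)+O(\eps) \;.
 \end{displaymath}
 For two members, $\ln I-\ln\tilde I$ has derivative $b(S-\tilde S)$, and its modulus is at most $d$ at times $0$ and $t_0-h$. Therefore
 \begin{displaymath}
  |S(t_0)-\tilde S(t_0)|\le\frac{2d}{\beta_{\min}(t_0-h)}+O(\eps) \;.
 \end{displaymath}
 Let $S_*$ be the value of $S(t_0)$ for some member. The members differ in $p$ by $O(1/K_0)$. In view of~\eqref{eq:width}, we can fix $K_0$ so that any two of them differ by at most $B_0$ in the $\eta$-coordinate of the probe.

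 \emph{Stage 2: probing.}
 In case (ii), repeat
 \begin{displaymath}
  n_1=\lceil(2+3\sigma)\ln(1/\nu)/\ln\lambda\rceil
 \end{displaymath}
 times the following step: choose a member as the nominal solution and apply one period of the probe. Let $\zeta_k=(\xi_k,\eta_k)$ be the difference of two members after $k$ steps. We claim that $|\zeta_k|_\infty\le B$. If this holds at all earlier steps, then $\zeta_{j+1}=A_j\zeta_j$ for $j<k$, where the mean Jacobians $A_j$ belong to $\cH_\lambda$. Lemma~\ref{lem:graph}(a) gives $|\eta_k|\le|\xi_k|+B_0$, and~\eqref{eq:width} gives $|\xi_k|\le2d+|\eta_k|/2$. These inequalities, which also hold for $k=0$, imply the claim. The definition of a probe now yields $q\le-c$ for all members during the periods. This includes the jumps, in which $q$ is within $o(1)$ of a linear interpolation between its end values.

 In case (i), choose a member as the nominal solution. The members lie on a curve $x=(s,0)+O(\nu)$ with $|s|\le\ln(i_+/i_-)$, and this curve extends holomorphically in $s$. Jump to the level $\ln a_0$ and hold it for one unit of slow time. If the constant $a_0$ is small, then $q\le-c$ throughout, and afterwards
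 \begin{displaymath}
  x_2=-a_0(e^s-1)+O(a_0^2)+o(1)
 \end{displaymath}
 on a complex neighborhood of the interval. We fix $a_0$ so that $\rd x_2/\rd s\le-c$ on the interval.

 \emph{Stage 3: selecting a short piece of a curve.}
 Apply a flight, choose a member at its end as the new nominal solution, and jump to the level $-M$. Call the members at the end of the flight \emph{survivors}, and measure deviations from the new nominal solution, also at earlier times. By~\eqref{eq:width} and~\eqref{eq:flight}, the survivors have $x_2=O(1/M)$, both before and after this stage.

 We claim that, at the end of Stage 2, they were within $O(\nu^{2+3\sigma})$ of a curve $x_1=\psi(x_2)$, where $\psi$ is real holomorphic and bounded on a fixed disc, and $\psi(0)=0$. In case (i), they lie on such a curve by the inverse function theorem. In case (ii), the first inequality of Lemma~\ref{lem:graph}(a) and $x_2=O(1/M)$ give $\zeta_{n_1}=O(1/M)$. The second then shows that $\zeta_k$ stays in any prescribed neighborhood of $0$, from a fixed step onward. Lemma~\ref{lem:graph}(b) places $\zeta_{n_1}$ within $O(\lambda^{-n_1})$ of a graph $\eta=f(\xi)$. On this graph, $\rd x_2/\rd\xi=k_0(1+k_2f')$ and $\re(1+k_2f')\ge\frac12$. It is therefore of the claimed form.

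 Restrict this curve to $|x|\le1/4$. Its points still have $\re q<0$ during the last jump, so~\eqref{eq:flight} describes the effect of the whole stage on them. The image is a curve $x_1=Mx_2+\varphi(x_2)$, with $\varphi$ real holomorphic and bounded on a fixed disc. Set $p_0=\bar p-1$. This is then a curve $\Gamma_-$ as in Proposition~\ref{prop:mirror}. Every survivor is within $O(M\nu^{2+3\sigma})$ of a real point of $\Gamma_-$ with $|P-1|=O(1/M)$.

 \emph{Stage 4: refocusing.}
 We first plan Stage 5. Its nominal solution starts from $(q,P)=(-M,-1)$. It performs a flight, followed by
 \begin{displaymath}
  n_2=\lceil\ln(1/\nu)/\ln\lambda_1\rceil \;, \quad \lambda_1=\lambda_0^{1-\sigma} \;,
 \end{displaymath}
 periods of the pattern of Lemma~\ref{lem:resonance}. The corresponding input depends only on $p_0$, so it is already known.

 Use adapted coordinates with the contracting eigenvector along the $\xi$-axis. On a fixed bidisc, the inverses of the period maps have Jacobians in $\cH_{\lambda_1}$. Apply Lemma~\ref{lem:graph}(b) to these inverses, in reverse order. We obtain a \emph{stable curve} through $0$, whose points satisfy $|\zeta_k|_\infty\le\lambda_1^{-k}|\zeta_0|_\infty$ after $k$ periods. As before, it is a bounded holomorphic graph over $x_2$. Pulling its part in $|x|\le1/4$ back through the flight gives a curve $x_1=-Mx_2+\varphi(x_2)$, that is, a curve $\Gamma_+$.

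 Stage 4 consists in applying, for a slow time $2M$, the input given by Proposition~\ref{prop:mirror} for $\Gamma_-$ and $\Gamma_+$.

 \emph{Stage 5: contraction.}
 Apply the planned input. The solutions that start on $\Gamma_-$ near the survivors have $q\le-c$ during Stage 4. The same is true during the flight for the points of $\Gamma_+$ with $P=-1+o(1)$, and these arrive on the stable curve at a distance $o(1)$ from $0$. Where $q\le0$ and $p=O(L)$, the vector field~\eqref{eq:slow} has a bounded Lipschitz constant. By Gronwall's lemma, the survivors also have $q\le-c$, and they arrive within
 \begin{displaymath}
  e^{CM}(\nu^{2+3\sigma}+\eps^{10})=\nu^{2+3\sigma-o(1)}
 \end{displaymath}
 of such points of the stable curve. Here we used $M=o(L)$.

 Near $0$, the period maps have Lipschitz constant at most $\lambda_0^{1+\sigma}$ for $|\zeta|_\infty$. After $k\le n_2$ periods, the survivors therefore satisfy
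 \begin{displaymath}
  |x|\le o(1)\lambda_1^{-k}+\nu^{2+3\sigma-o(1)}\lambda_0^{(1+\sigma)k} \;.
 \end{displaymath}
 We have $\lambda_0^{(1+\sigma)n_2}\le C\nu^{-(1+\sigma)/(1-\sigma)}$ and $(1+\sigma)/(1-\sigma)<1+3\sigma$. Hence $x=o(1)$ throughout, which is safe because $\max a<1$. At the end, $x=O(\nu)$.

 \emph{Stage 6: filling the capacity.}
 Jump to the level $-C_2\nu$, where $C_2$ is a large constant. Hold this level, with $b=\gamma/\bar S$, until $\bar S=1/R_0$. This input is admissible. By~\eqref{eq:error}, the jump changes $|x|$ by a factor $1+o(1)$. During the hold, \eqref{eq:energy} with the constant weight $w=e^{\bar q}$ shows that $H_w$ does not increase, while $\kappa$ stays bounded below. Thus $|x|\le C\nu$ throughout, with $C$ independent of $C_2$. For $C_2=C+1$ we obtain
 \begin{displaymath}
  -(2C+1)\nu\le q\le-\nu \;, \quad S=\bar S+O(\eps) \;.
 \end{displaymath}
 Then apply $\beta_{\max}$ forever. If $S$ is still above $1/R_0$, it decreases at a rate of at least $\gamma\eps/2$. It reaches $1/R_0$ in a time $O(1)$, during which $q$ increases by $O(\eps)$. From then on, $I$ decreases. The controller is therefore safe.

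 \emph{The cost.}
 Stages 1 and 6 contribute $O(\eps^{-1/2})$ to $D$. In the other stages, by~\eqref{eq:clocks}, a unit of deficit contributes $(1+o(1))/(\gamma\nu)$, and $1/\nu\le\sqrt{N_+/\eps}$. The jumps, the flights and Stage 4 have a total duration $o(L)$. The periods of Stage 5 have a deficit of at most
 \begin{displaymath}
  n_2\big((2+\sigma)\ln\lambda_0+o(1)\big)=\left(\frac{2+\sigma}{2(1-\sigma)}+o(1)\right)L \;.
 \end{displaymath}
 In case (i), Stage 2 has bounded duration. Lemma~\ref{lem:deficit} and $\sigma\to0$ then give $\limsup\Reg/G\le1$.

 In case (ii), take the first probe of Lemma~\ref{lem:probe}, whose period $\Theta$ depends only on $d$. The periods of Stage 2 have a deficit of at most $n_1\Theta$. Letting $\sigma\to0$, we get $\limsup\Reg/G\le1+\Theta/\ln2$. If $d$ is small enough, depending only on $\sigma$, we may take the second probe instead. Since $x=O(d)$ in Stage 2, each period then has a deficit of at most $(2+2\sigma)\ln\lambda_0$. This gives
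 \begin{displaymath}
  \limsup_{\eps\to0}\frac{\Reg(\eps)}{G(\eps)}\le\frac{(2+3\sigma)(2+2\sigma)+2+\sigma}{2(1-\sigma)} \;.
 \end{displaymath}
 The right-hand side tends to $3$ as $\sigma\to0$. We take for $K(\delta)$ the infimum of the bounds that are available for the given $\delta$.
\end{proof}

\section{Conclusions}

Under~\eqref{eq:assumptions}, and for small capacities, delayed and arbitrarily under-reported counts suffice to respect the capacity exactly and to reach herd immunity within a factor $1+O(\sqrt\eps\ln(1/\eps))$ of the minimum time. This rate cannot be improved. The controller ends its learning phase with a prediction of $I$ whose relative error is $O(\sqrt\eps)$, although every report may be wrong by a fixed factor. By Proposition~\ref{prop:waves}, this performance requires the total variation of $\ln I$ to grow at least like a multiple of $\ln(1/\eps)$.

The result describes what the model permits, and it is not a policy recommendation. It is asymptotic, and the error terms in the construction decay very slowly. It does not cover the case study of~\cite{mc}, in which $R_c>1$. It also relies on exact dynamics. For instance, the substitution $(S,I,\beta)\mapsto(S/k,I/k,k\beta)$ preserves the state equations, so an unknown gain in the input can conceal the scale of the epidemic.

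When the initial immunity is unknown and $\delta$ is fixed, we have not determined the leading constant, or shown that the limit exists. Models with more compartments and the effect of process noise also remain open.

\end{document}
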